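# A RANDOMIZED REDUCTION OF THE HITCHCOCK PROBLEM TO POLYLOGARITHMICALLY MANY FLOW PROBLEMS OF NEARLY ITS OWN SIZE

Claude

*Autonomous unpublished manuscript*

**Introduction.** In the Hitchcock problem, $m$ origins hold amounts $a_i$ of a commodity, $n \geqslant m$ destinations require amounts $b_j$ with the same total, and one seeks shipments $x_{ij} \geqslant 0$ which

$$\text{minimize } \sum_{i,j} d_{ij}x_{ij} \quad\text{subject to}\quad \sum_j x_{ij} = a_i,\quad \sum_i x_{ij} = b_j. \tag{1}$$

We take the data to be integers between $0$ and $K$. Ford and Fulkerson **(9)** solved (1) through a sequence of maximal flow problems, in which no costs appear. We ask how much flow computation such a reduction needs.

Their sequence can be exponentially long **(18)**. Scaling the costs shortens it to $O(n \log K)$ flow problems **(4; 16)**. For the assignment problem, $O(\sqrt n \log nK)$ rounds suffice if each also contains a shortest path computation **(11)**. There are reductions with very few flow problems, but they enlarge the network by a factor of up to $K$ **(14)** or by a power of $n$ **(1)**. For an $n$ by $n$ array with $K \geqslant n$, none of these gives a bound below $n^{5/2}$ on the total size of the flow problems.

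We show that, apart from powers of $\log nK$, the number of flow problems can be made constant and their size that of the array. The proof applies equally to the minimal cost flow problem

$$\text{minimize } \sum_e c_e x_e \quad\text{subject to}\quad \partial x(v) = b_v,\quad 0 \leqslant x_e \leqslant u_e, \tag{2}$$

where $\partial x(v)$ is the flow into the node $v$ less the flow out of it. To *solve a flow problem* will mean to obtain, by any method, an integral maximal flow and a minimal cut. The *work* of a computation is its number of operations, and its *depth* is its parallel running time.

THEOREM. *Let (2) be a feasible problem on $n \geqslant 2$ nodes, without loops or parallel arcs, whose data are integers of absolute value at most $K$. Let $m$ nodes be given which meet every arc. There is a randomized algorithm which, with probability at least $1 - 1/n$, finds integral optimal solutions of (2) and of its dual by solving $O(\log^8 nK)$ flow problems. Each has at most $mn \log^{O(1)} nK$ arcs, with integral capacities of $O(\log nK)$ digits. The rest of the computation has work $mn \log^{O(1)} nK$ and depth $\log^{O(1)} nK$.*

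For (1) the given nodes are the origins. For an arbitrary network one may take $m = n$.

The bound on the depth is essential. Problem (2) can now be solved sequentially in almost linear time **(7; 19)**, so a reduction limited only in work could ignore its flow problems. The best depth known to us with nearly linear work is about $\sqrt n$ **(5)**. By the theorem, a maximal flow algorithm of nearly linear work and polylogarithmic depth for polynomially bounded capacities would give such an algorithm for the Hitchcock and assignment problems with polynomially bounded data. We do not improve the sequential running time. Nor do we obtain flow problems of nearly the input size when (2) has far fewer than $mn$ arcs.

We start from the time-expanded network of **(10)**, in which costs become transit times. Time is condensed as in **(8)**, but each arc is repeated at its own spacing. The difficulty is to justify a wide spacing for most arcs. We show that one flow problem either does this for a large part of a given set of arcs, or sends a cheap, nearly balanced flow through a large part of the set. In the second case many of those arcs can be replaced by a few stars.

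The closest earlier work is on sequential algorithms for dense networks. Treating each arc at its own resolution is the idea of the weighted push-relabel method **(3)**, which was extended to costs in **(12)**. Stars stand for expanders in **(2)**, and directed networks are thinned by means of balancing weights in **(15)**. Building a structure for long paths from one for shorter paths is a device used, for example, in **(13)**. We use no theorem from these papers. Apart from the classical theory of flows, we need only the two facts on expanders stated in §2.

**1. The expanded network.** A *potential* is a real function $y$ on the nodes. For an arc $e = (v,w)$ put $\Delta_e y = y_w - y_v$. For costs $c$ and a function $f$ on the arcs put

$$P_c(y) = \sum_e u_e(\Delta_e y - c_e)^+, \qquad |\partial f| = \tfrac12\sum_v |\partial f(v)|.$$

Since $\sum f_e\Delta_e y = \sum y_v\,\partial f(v)$, we have

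$$\Big|\sum_e f_e \Delta_e y\Big| \leqslant |\partial f| \qquad (0 \leqslant y \leqslant 1). \tag{3}$$

Arcs of capacity zero are always omitted, and a power of two may have a negative exponent.

Suppose all $c_e \geqslant -1$. Let $\delta$ and the *spacings* $\rho_e$ be powers of two with $\delta \leqslant \rho_e \leqslant 1$. Round $c_e - \rho_e$ down to a multiple $c_e'$ of $\delta$, so that

$$c_e - 2\rho_e < c_e' \leqslant c_e - \rho_e.$$

Form a network with nodes $(v,\tau)$ for $\tau = \delta, 2\delta, \ldots, 1$, a source, and a sink. The symbol $(v,\tau)$ is to denote the source when $\tau \leqslant 0$ and the sink when $\tau > 1$. For each arc $e = (v,w)$ and each multiple $\tau$ of $\rho_e$ with $0 < \tau \leqslant 1 - c_e'$, insert a *copy* of $e$, directed from $(w, \tau + c_e')$ to $(v,\tau)$, with capacity $\rho_e u_e$. Thus $e$ has at most $4/\rho_e$ copies. For $2\delta \leqslant \tau \leqslant 1$ insert also an arc from $(v,\tau)$ to $(v,\tau - \delta)$ whose capacity exceeds that of all the copies together.

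Solve this flow problem. Let $p$ be the flow value and $f_e$ the total flow in the copies of $e$. Let $y_v$ be the largest $\tau$ among $0, \delta, \ldots, 1$ for which $(v,\tau)$ is on the source side of the cut.

LEMMA 1. *We have $0 \leqslant y \leqslant 1$, $0 \leqslant f \leqslant 4u$, and*

$$P_c(y) \leqslant p, \qquad |\partial f| \leqslant p, \qquad \sum_e (c_e - 2\rho_e)f_e \leqslant -p.$$

*Proof.* The bounds on $y$ and $f$ are immediate. No large arc is in the cut, so $(v,\tau)$ is on the source side exactly when $\tau \leqslant y_v$. The copies of $e$ in the cut therefore correspond to the multiples of $\rho_e$ in $(y_v, y_w - c_e']$. Their total capacity is at least

$$u_e(\Delta_e y - c_e' - \rho_e)^+ \geqslant u_e(\Delta_e y - c_e)^+.$$

Hence $P_c(y) \leqslant p$.

Add the conservation equations at $(v,\delta), \ldots, (v,1)$. This shows that $\partial f(v)$ is the flow leaving the source under a name $(v,\tau)$, less the flow entering the sink under such a name. Each of these quantities sums to $p$ over $v$, so $|\partial f| \leqslant p$.

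Finally, decompose the flow into chains and cycles. A copy of $e$ increases $\tau$ by $-c_e'$, and the other arcs decrease it. The total increase is more than $1$ on a chain and is $0$ on a cycle. Thus $-\sum c_e' f_e \geqslant p$, which gives the last inequality.

From now on the arcs have *lengths* $\ell_e \geqslant 0$. For a power of two $\lambda \leqslant 1$, define the *weight* of a function $f \geqslant 0$ by

$$\|f\|_\lambda = \sum_e (\ell_e + \lambda)f_e + |\partial f| + \max_e f_e/u_e. \tag{4}$$

Call $r \geqslant 0$ a *$\lambda$-margin* if $\sum r_e f_e \leqslant \|f\|_\lambda$ for all $f \geqslant 0$. A margin measures how much error in the lengths can be tolerated. The following are $\lambda$-margins:

(M1) the vector $\ell + \lambda$;

(M2) any $r \geqslant 0$ with $\sum u_e r_e \leqslant 1$;

(M3) the vector $(\ell + \lambda - \Delta y)^+$, if $0 \leqslant y \leqslant 1$ and $P_{\ell+\lambda}(y) \leqslant 1$.

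The first two are clear. For the third, write the vector as

$$(\ell + \lambda) - \Delta y + (\Delta y - \ell - \lambda)^+$$

and compare its three parts with those of (4), using (3). Averages of $\lambda$-margins, and nonnegative vectors below a $\lambda$-margin, are again $\lambda$-margins. Half of a $\lambda$-margin is a $\lambda/2$-margin.

We next describe how to *test* a set $A$ of $k \geqslant 1$ arcs. Suppose a $\lambda$-margin $r$ is known, and let $\sigma \leqslant 1$ be a power of two such that

$$\ell_e + \lambda \leqslant \sigma, \qquad u_e \geqslant \frac1{\sigma k} \qquad (e \in A). \tag{5}$$

Give each arc the cost $\ell_e + \lambda$. As its spacing take the largest power of two not exceeding $\min(1, 2^{-11}(r_e + \lambda))$. Beside each arc of $A$ place a parallel *trial arc* of cost $-\sigma$ and spacing $\sigma$, whose capacity is the power of two in $[4/(\sigma k), 8/(\sigma k))$. Apply Lemma 1 with $\delta = 2^{-11}\lambda$. If the network has $N$ nodes, the number of arcs in this flow problem is of order at most

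$$\frac N\lambda + \sum_e\Big(1 + \frac1{r_e + \lambda}\Big) + \frac k\sigma. \tag{6}$$

Throughout the paper $C = 2^{12}$.

LEMMA 2. *The test yields one of the following:*

(a) *a potential $0 \leqslant y \leqslant 1$ with $P_{\ell+\lambda}(y) \leqslant 1$, such that $\Delta_e y \leqslant -\sigma/2$ on at least $k/2$ arcs of $A$;*

(b) *a function $g \geqslant 0$ with $\|g\|_\lambda \leqslant C$, such that $g_e \geqslant 1/(\sigma k)$ on at least $k/C$ arcs of $A$.*

*Proof.* A trial arc with $\Delta_e y > -\sigma/2$ contributes more than $2/k$ to $P_c(y)$. Hence (a) holds if $p \leqslant 1$.

Suppose $p > 1$. Write $f$ for the function obtained on the ordinary arcs and $f'$ for that on the trial arcs, the latter regarded as a function on $A$. Put $g' = f + f'$ and $S = \sigma\sum f_e'$. Then $f_e' \leqslant 32/(\sigma k) \leqslant 32u_e$, and $S \leqslant 32$. Both $r$ and the constant $\lambda$ are margins, so $\sum 2\rho_e f_e \leqslant 2^{-9}\|g'\|_\lambda$. Lemma 1 now gives

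$$\sum_e(\ell_e + \lambda)f_e + p \leqslant 3S + 2^{-9}\|g'\|_\lambda. \tag{7}$$

By (5) and Lemma 1, $\|g'\|_\lambda$ exceeds the left side of (7) by at most $S + 36$. It follows that $\|g'\|_\lambda < 165$. Substituting this and $p > 1$ in (7), we find $S > 1/5$.

The arcs with $f_e' < 1/(16\sigma k)$ contribute at most $1/16$ to $S$, and each other arc contributes at most $32/k$. There are therefore at least $k/240$ others, and $g = 16g'$ satisfies (b).

**2. Hubs.** An undirected graph has *conductance at least $\varphi$* if every set of nodes with at most half the total degree is left by at least $\varphi$ times as many edges as the sum of its degrees. We use two known results.

(E1) For some $\varphi = 1/\log^{O(1)} n$, a graph on at most $2n$ nodes can be partitioned into *pieces* so that each piece induces a graph of conductance at least $\varphi$, and at most half the edges join different pieces. The algorithm is randomized, with failure probability below any prescribed fixed power of $1/n$. Its depth is $\log^{O(1)} n$, and its work is the size of the graph times $\log^{O(1)} n$ **(6)**.

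(E2) Let $\mu$ be a function with sum zero on the nodes of a graph with $E$ edges and conductance at least $\varphi$. In a *diffusion step*, the signed amount

$$\tfrac12\big(\mu(v)/\deg v - \mu(w)/\deg w\big)$$

is moved from $v$ to $w$ along each edge $vw$. Such a step increases neither $\sum|\mu(v)|$ nor $\max |\mu(v)|/\deg v$. After $q$ steps, $\sum|\mu(v)|$ is at most $\sqrt{2E}\,(1 - \varphi^2/4)^q$ times its initial value. The last assertion follows from Cheeger's inequality **(17)**.

Suppose the network contains $n$ *original* nodes, of which $m$ are called *principal*. Let $0 < \eta < 1$, and put $B = 64C$. Choose a positive integer $q = O(\varphi^{-2}\log(n/\eta))$, and define $Z$, so that

$$2Bm\sqrt{2mn}\,(1 - \varphi^2/4)^q \leqslant \eta, \qquad Z = 2^9BC^2q\,mn/\eta. \tag{8}$$

Consider a test which has ended in case (b), under these further conditions:

* The arcs of $A$ join original nodes, and no two are parallel.
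* Either all their tails or all their heads are principal.
* Their capacities lie in an interval $[\bar u, 2\bar u)$.
* $\sigma \leqslant 2k/Z$.

Thus there are $n_1$ possible tails and $n_2$ possible heads, where $n_1, n_2$ are $m, n$ in some order.

Let $A'$ consist of the $k' \geqslant k/C$ arcs of $A$ with $g_e \geqslant 1/(\sigma k)$. Regard it as an undirected bipartite graph, with tails on one side and heads on the other; a node may be represented on both sides. Apply (E1), and count degrees and neighbours within the pieces only. Put $d_1 = k'/(16n_1)$ and $d_2 = k'/(16n_2)$. By (8),

$$\frac{qB}{d_1d_2} \leqslant \frac{\eta Z}{2k^2} \leqslant \frac{\eta}{\sigma k}. \tag{9}$$

Call a tail *heavy* if it has at least $d_1$ neighbours, and a head heavy if it has at least $d_2$. Let $D_v$ be the number of heavy neighbours of $v$. Call a tail *good* if $D_v \geqslant d_1$, and a head good if $D_v \geqslant d_2$. Good nodes are heavy.

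At least $k'/2$ edges lie within pieces. Of these, at most $k'/8$ have an end which is not heavy, and at most $k'/8$ others have an end which is not good. Hence at least $k'/4$ arcs join good nodes in the same piece. *Delete all such arcs from the network.*

For each piece containing a deleted arc, add a *hub*. This consists of two new nodes $h, h'$ and the following arcs, all of length zero:

* $(h,h')$, with capacity $B$;
* $(v,h)$, with capacity $\eta\bar uD_v$, for each good tail $v$ of the piece;
* $(h',w)$, with capacity $\eta\bar uD_w$, for each good head $w$ of the piece.

The pieces are disjoint, so at most $m$ hubs and $3n$ arcs are added. A piece with a good node has at least $d_1d_2$ edges, so the number of hubs is also at most $k/(d_1d_2)$.

LEMMA 3. *Let $\lambda' \leqslant \lambda$, and let $f \geqslant 0$ be a function on the new network with $\|f\|_{\lambda'} \leqslant 1$. There is a function $f^* \geqslant 0$ on the old network such that $f^* \geqslant f$ on the arcs common to both, and*

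$$\|f^*\|_{\lambda'} \leqslant 1 + 3C\eta.$$

*Proof.* At a given hub, let $I$ be the total of $f$ on the arcs into $h$, let $J$ be its value on $(h,h')$, and let $I'$ be its total on the arcs out of $h'$. Reduce these values proportionally until all three totals equal $J_0 = \min(I,J,I') \leqslant B$. This does not increase $|\partial f|$, because

$$(I - J_0) + (I' - J_0) \leqslant |I - J| + |J - I'|.$$

We now reroute the amount $J_0$ within the piece. Divide the value on each arc $(v,h)$ equally among the $D_v$ arcs from $v$ to its heavy neighbours. Likewise divide the value on each $(h',w)$ equally among the $D_w$ arcs into $w$ from its heavy neighbours. No arc receives more than $2\eta\bar u$ in this way.

There remains a surplus of at most $B/d_1$ at each heavy head, and a deficit of at most $B/d_2$ at each heavy tail. These form a function $\mu$ with sum zero such that

$$\sum|\mu(v)| \leqslant 2B, \qquad |\mu(v)|/\deg v \leqslant B/(d_1d_2).$$

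Perform $q$ diffusion steps, and let $\xi_e$ be the net amount moved in the direction of the arc $e$. By (E2) and (9),

$$|\xi_e| \leqslant qB/(d_1d_2) \leqslant \eta g_e,$$

and the sum of $|\xi_e|$ over the piece is at most $qB$. By (8), the surpluses and deficits left in all the pieces together amount to at most $\eta$.

Let $f^*$ be the sum of $f$ on the common arcs, the divided values, $\xi$, and $\eta g$. Since $\xi + \eta g \geqslant 0$, it is nonnegative, and it is at least $f$ on the common arcs. By (5) and (9), the divided values and $\xi$ add at most

$$\sigma(q + 2)B\,\frac k{d_1d_2} \leqslant 3\eta$$

to the first term of (4). Putting them in place of the hubs adds at most $\eta$ to the second term, and at most $2\eta + \eta\max g_e/u_e$ to the third. Taking account also of $\eta g$, we obtain

$$\|f^*\|_{\lambda'} \leqslant 1 + 6\eta + 2C\eta,$$

and the lemma follows.

The last bound leaves room for computing the diffusion in fixed precision and approximating $f^*$ from above on $A'$, with error at most $\eta/(2mn + 1/\bar u)$ on each arc.

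Lemma 3 also shows that margins survive. Take a $\lambda'$-margin of the old network, restrict it to the common arcs, divide it by $1 + 3C\eta$, and extend it by zero. The result is a $\lambda'$-margin of the new network.

**3. The algorithm.** The labelling process of **(9)** ends with either an increase of the flow or a cut. We now obtain a corresponding alternative which takes lengths into account.

Consider a network on $n$ nodes with source $s$, sink $t$, and lengths $\ell \geqslant 0$. Assume that $m$ principal nodes meet every arc, and that at most two arcs have the same tail and head. Let the capacities be at most $2^\Lambda$, and let them be multiples of a power of two $\omega$, where

$$2^{-\Lambda} \leqslant \omega \leqslant 1/(10mn).$$

Let $T$ be the least power of two exceeding $c_0\Lambda^3$, where $c_0$ is a large constant. Put

$$\eta = \frac1{8CT}, \qquad Q = \frac{64C}{\eta},$$

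and let $\lambda_0$ be the largest power of two not exceeding $1/(320CmT)$. Then $Q = O(\Lambda^3)$ and

$$(1 + 3C\eta)^T < 2. \tag{10}$$

Divide the arcs into $O(\Lambda)$ *classes*. In each class no two arcs are to be parallel, all tails or all heads are to be principal, and the capacities are to lie in $[\bar u, 2\bar u)$ for a power of two $\bar u$. Add a *return arc* $(t,s)$ of length $0$ and capacity $8C$. Neither this arc nor any hub arc belongs to a class.

There is one *stage* for each $\lambda = 1, \frac12, \ldots, 2\lambda_0$. Its tests use a margin $r$ supplied by the preceding stage; in the first stage $r = 0$. In a stage we take the classes in turn. Start with $A$ equal to the set of undeleted arcs of the class, and perform the following *round* until $A$ is empty.

Let $k = |A|$, and let $\sigma$ be the largest power of two not exceeding $k/Z$.

(i) If $\bar u < 2/(\sigma k)$, mark every arc of $A$.

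(ii) Otherwise, if at least half the arcs of $A$ have $\ell_e + \lambda > \sigma$, mark those arcs.

(iii) Otherwise test the arcs of $A$ with $\ell_e + \lambda \leqslant \sigma$. They number more than $k/2$, so (5) and the conditions of §2 hold for them. In case (a), mark the tested arcs with $\Delta_e y \leqslant -\sigma/2$. In case (b), delete arcs and add hubs as in §2.

Remove the marked and deleted arcs from $A$. If this is the $j$th round of the stage, let $r^j$ be $\sigma/4$ on the arcs just marked and zero elsewhere.

At the end of the stage, pass on to the next stage the vector

$$r = \frac1{4T}\sum_j r^j. \tag{11}$$

After the last stage, test the return arc alone, with $\lambda = \lambda_0$ and $\sigma = 1/(8C)$.

If $\Lambda > n$, we omit the stages and make this final test with $r = 0$. Thus (E1) is used only when $\Lambda \leqslant n$. We assume for the present that it never fails.

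LEMMA 4. *There are at most $T$ rounds in all. Every test uses a margin of the current network, and its flow problem has at most $mn\Lambda^{O(1)}$ arcs.*

*Proof.* A round removes at least the fraction $1/(8C)$ of $A$, so a class takes $O(\Lambda)$ rounds in each stage. There are $O(\Lambda)$ classes and $O(\Lambda + \log c_0)$ stages. The total is at most $T$ if $c_0$ is large enough.

Suppose inductively that a stage uses a margin. Each $r^j$ is then a $\lambda$-margin when it is defined, by (M2), (M1), or (M3) in the respective cases. Hence $r^j/2$ is a $\lambda/2$-margin. By Lemma 3 and (10), $r^j/4$ remains a $\lambda/2$-margin through the rest of this stage and the whole of the next. By averaging, so does (11).

The arcs marked in one round satisfy $\sum 1/r^j_e \leqslant 4k/\sigma \leqslant 8Z$. Every undeleted arc of a class is marked in each stage. For (11), the sum of $1/r_e$ over these arcs is therefore at most $32T^2Z$. In the first stage they contribute only $O(mn)$ to (6), since $\lambda = 1$.

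The nodes and the remaining arcs number $O(nT)$, and each contributes $O(1/\lambda_0) = O(mT)$ to (6). Finally, $k/\sigma \leqslant 2Z$. Since $Z = mn\Lambda^{O(1)}$, the bound follows. If the stages were omitted, then $m < \Lambda$, and (6) is $O(mn/\lambda_0) = O(mn\Lambda T)$.

LEMMA 5. *By solving $O(\Lambda^3)$ flow problems we obtain, in the given network, either*

(A) *a flow from $s$ to $t$ of value $1$, in multiples of $\omega$, with $\sum \ell_e f_e \leqslant 1$; or*

(B) *a potential $0 \leqslant y \leqslant 1$ with $y_t - y_s \geqslant 1/Q$ and $P_\ell(y) \leqslant 1$.*

*Proof.* Write $\lambda = \lambda_0$. Suppose first that the final test ends in case (b). Remove the hubs by Lemma 3, suitably scaled, in the reverse order of their construction. By (10), we get a function of weight at most $2C$ on the given arcs and the return arc, with value at least $8C$ on the latter.

Divide it by $4C$ and round down to multiples of $\omega$. There are at most $4mn + 1$ arcs, so the result $g$ satisfies

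$$g \leqslant u, \qquad \sum\ell_e g_e \leqslant 1, \qquad |\partial g| \leqslant 1,$$

and is at least $2$ on the return arc. That arc enters every set of nodes containing $s$ but not $t$. The sum of $g$ over the arcs leaving such a set is therefore at least $1$. One more flow problem, with capacities $g$ and with the value limited to $1$, gives (A).

Suppose now that the test ends in case (a). It gives a potential $y$ on the network with hubs such that

$$P_{\ell+\lambda}(y) \leqslant 1, \qquad y_t - y_s \geqslant 1/(16C).$$

Let $\Xi$ be the union of the intervals $[y_v - \lambda, y_v + \lambda]$ for the principal nodes and the intervals $[y_h - \lambda, y_{h'} + \lambda]$ for the hubs. An interval whose ends are in the wrong order is empty. There are at most $mT$ hubs, and the arcs $(h,h')$ give

$$\sum(y_{h'} - y_h - \lambda)^+ \leqslant 1/B.$$

Thus $\Xi$ has measure at most $2m\lambda + 3mT\lambda + 1/B \leqslant 1/(32C)$.

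We shrink these intervals to points. Let $\psi(\tau)$ be the measure of the part of $[0,1]\setminus\Xi$ lying below $\tau$, and put $y_v' = \psi(y_v)$. Then $y_t' - y_s' \geqslant 1/(32C)$.

An undeleted arc of the given network has a principal end. Hence $\Delta_e y' \leqslant (\Delta_e y - \lambda)^+$, and so

$$(\Delta_e y' - \ell_e)^+ \leqslant (\Delta_e y - \ell_e - \lambda)^+.$$

Next let $e = (v,w)$ have been deleted in favour of the hub $h, h'$. Since $\psi(y_{h'} + \lambda) \leqslant \psi(y_h - \lambda)$, we have

$$\Delta_e y' \leqslant (y_h - y_v - \lambda)^+ + (y_w - y_{h'} - \lambda)^+.$$

The deleted arcs at $v$ belonging to this hub have total capacity at most $2\bar uD_v$, which is $2/\eta$ times the capacity of $(v,h)$. The same holds at $w$. Summing over the given arcs, we find $P_\ell(y') \leqslant 2/\eta$. As $\ell \geqslant 0$, the potential $\eta y'/2$ satisfies (B).

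Every capacity in these flow problems becomes an integer of $O(\Lambda)$ digits on multiplication by a common power of two. The potential in (B) has $O(\Lambda)$ binary places. Outside the flow problems we have used $\Lambda^{O(1)}$ operations of the following kinds: arithmetic on each arc separately, sums and partial sums, sorting, diffusion steps, and (E1). Each has work $mn\Lambda^{O(1)}$ and depth $\Lambda^{O(1)}$.

**4. The Hitchcock problem.** We first prove the theorem for (2). Its dual is to maximize

$$\Phi(y) = \sum_v b_vy_v - P_c(y)$$

over all potentials. Let $\Phi^*$ be the common optimal value. Given $y$ and a number $\Gamma \geqslant \Phi^* - \Phi(y)$, we shall find a potential for which this difference is at most $\Gamma/2$.

Saturate the arcs with $c_e - \Delta_e y < 0$, and replace each by its reverse. Give every arc the length $\ell_e$ equal to the absolute value of its reduced cost $c_e - \Delta_e y$. Let $b_v'$ be the requirement still unmet at $v$. Join a new source $s$ to the nodes with $b_v' < 0$, and join the nodes with $b_v' > 0$ to a new sink $t$, by arcs of length $0$ and capacity $|b_v'|$.

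Put $V = \sum (b_v')^+$. For $0 \leqslant \nu \leqslant V$, let $M(\nu)$ be the least value of $\sum\ell_e f_e$ over flows of value $\nu$ in this network. For a potential $z$ on it, put

$$\Psi(z) = V(z_t - z_s) - P_\ell(z).$$

Then

$$\Psi(z) \leqslant \Phi(y + z) - \Phi(y) \leqslant \Phi^* - \Phi(y) = M(V). \tag{12}$$

Indeed, the cost of a feasible $x$ is $\Phi(y)$ plus the cost of the corresponding flow of value $V$. Also $\Phi(y + z) - \Phi(y)$ equals $\sum b_v'z_v$ less the terms of $P_\ell(z)$ from the arcs not at $s$ or $t$. The terms from the arcs at $s$ and $t$ total at least $V(z_t - z_s) - \sum b_v'z_v$. If $V = 0$, then $y$ is already optimal, so we assume $V \geqslant 1$.

We keep a flow $f$ of value $V - W$ and a potential $z$, both initially zero. Each arc gives a forward residual arc of capacity $u_e - f_e$ and reduced cost $\ell_e - \Delta_e z$. It also gives a backward residual arc of capacity $f_e$ and the opposite reduced cost. Write $\hat u$ and $\hat c$ for these capacities and reduced costs. The departure from complementary slackness is

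$$G = \sum \hat u_e(-\hat c_e)^+ = \sum\ell_e f_e + W(z_t - z_s) - \Psi(z), \tag{13}$$

where the first sum is over the residual arcs. Initially $G = \Psi = 0$.

Let $\Lambda$ be a sufficiently large constant multiple of $\log nK$, so that in particular $V \leqslant 2^\Lambda$. Let $\kappa$ be the largest power of two not exceeding $\Gamma/(512Q\Lambda)$. As long as $W > 1/2$, perform the following step.

Let $F$ be the largest power of two not exceeding $W/(16Q)$, and put $R = \kappa/F$. Apply Lemma 5 to the residual network, with capacities $\hat u/F$ and lengths $\hat c^+/R$, counting $s$ and $t$ among the principal nodes. In case (A), augment $f$ by $F$ times the flow obtained. In case (B), add to $z$ the potential obtained, multiplied by $R$.

Here $1/(64Q) < F \leqslant V$. We may therefore keep $f$ in multiples of the largest power of two not exceeding $1/(640Q(m+2)(n+2))$. The assumptions of §3 then hold at every step.

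LEMMA 6. *The process ends after $O(\Lambda^4)$ steps, and then $\Phi^* - \Phi(y + z) \leqslant \Gamma/2$.*

*Proof.* Sending a unit along a residual arc increases $G$ by at most $\hat c_e^+$. A step of type (A) therefore increases $G$ by at most $FR = \kappa$. The same is true of a step of type (B), because for every real $\Delta$,

$$(\Delta - \hat c)^+ \leqslant (-\hat c)^+ + (\Delta - \hat c^+)^+.$$

A step of type (A) reduces $W$ by at least the fraction $1/(32Q)$. There are at most $64Q\Lambda$ such steps, and they add at most $\Gamma/8$ to $G$.

By (13), a step of type (B) increases $\Psi$ by at least $WR/Q - \kappa \geqslant 15\kappa$. The other steps leave $\Psi$ unchanged, and $\Psi \leqslant \Gamma$ by (12). There are thus at most $\Gamma/(15\kappa) = O(Q\Lambda)$ steps of type (B), and they add at most $\Gamma/15$ to $G$. At the end, therefore, $G < \Gamma/4$.

Now consider

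$$H(\nu) = M(\nu) - \nu(z_t - z_s) + P_\ell(z).$$

This function is nonnegative by duality. It is linear on $[V - 1, V]$ because the capacities are integers. By (13), $H(V - W) \leqslant G$. Since $0 \leqslant W \leqslant 1/2$, it follows that

$$M(V) - \Psi(z) = H(V) \leqslant 2G < \Gamma/2.$$

Together with (12), this proves the lemma.

Start from $y = 0$ and $\Gamma = 2mnK^2$. After $O(\Lambda)$ applications of Lemma 6 we have $\Phi^* - \Phi(y) \leqslant 1/(2n)$. All the potentials met along the way have $O(\Lambda)$ digits.

Choose $\theta$ uniformly in $[0,1)$, and put $y_v^* = \lfloor y_v + \theta\rfloor$. Only $O(\Lambda)$ digits of $\theta$ are needed. The mean of $y_v^*$ is $y_v$, and $\Delta_e y^*$ is always $\Delta_e y$ rounded up or down. Since $(\Delta - c_e)^+$ is linear between consecutive integers, the mean of $\Phi(y^*)$ is $\Phi(y)$. But $\Phi^* - \Phi(y^*)$ is a nonnegative integer. It is therefore zero with probability at least $1 - 1/(2n)$.

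Saturate the arcs with $\Delta_e y^* > c_e$, leave empty those with $\Delta_e y^* < c_e$, and meet the remaining requirements by one flow problem on the other arcs. When $y^*$ is optimal this is possible, by complementary slackness, and it gives an integral optimal $x$.

We have made $O(\Lambda^5)$ applications of Lemma 5, and so have solved $O(\Lambda^8)$ flow problems. Their sizes, and the remaining work and depth, are bounded as in §3. Since (E1) is used only when $\Lambda \leqslant n + 2$, it is used $n^{O(1)}$ times, and the probability that it ever fails can be made less than $1/(2n)$. A run which exceeds the stated bounds is abandoned. This proves the theorem.

For the Hitchcock problem, draw an arc from each origin to each destination, with cost $d_{ij}$ and capacity $K + 1$. There are at most $2n$ nodes, and the $m$ origins meet every arc. No feasible shipment saturates an arc, so the numbers $\alpha_i = -y_i^*$ and $\beta_j = y_j^*$ satisfy $\alpha_i + \beta_j \leqslant d_{ij}$, with equality wherever $x_{ij} > 0$. They are thus optimal dual variables for (1), and the answer can be checked in one pass over the array.

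*Example.* No choice of cuts would give a comparable bound for the routine of **(9)** itself. That routine keeps integral feasible dual variables, never decreases the dual form, and after each flow problem adds one common amount to some of the $\alpha_i$.

Take $m = n$ and $d_{ij} = |i - j|$. Let all $a_i$ and $b_j$ equal $n$, except that $a_1 = b_n = n + 1$. The routine starts at $\alpha = \beta = 0$, and the dual form is

$$n\sum_i(\alpha_i + \beta_i) + \alpha_1 + \beta_n.$$

Feasibility gives $\alpha_i + \beta_i \leqslant 0$ and $\alpha_1 + \beta_n \leqslant n - 1$. The form can therefore stay nonnegative only if $\beta_i = -\alpha_i$ for all $i$. It then equals $\alpha_1 - \alpha_n$, and $|\alpha_i - \alpha_{i+1}| \leqslant 1$.

A step which changes the form must move one of two consecutive $\alpha_i$ without the other, so the amount added is at most $2$. The optimal value is $n - 1$. At least $(n - 1)/2$ flow problems are needed, however the cuts are chosen.
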